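# Wasserstein barycenters are NP-hard to compute in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler and Boix-Adserà proved that high-dimensional Wasserstein barycenters are NP-hard to approximate to inverse polynomial accuracy when the ground norm is $\ell_q$. We ask whether some other norm escapes this curse of dimensionality, and show that none does. For every norm on $\mathbb R^d$, and more generally every convex coercive cost $h(y-x)$, there is a randomized reduction from finding a $d$-clique to approximating the barycenter of two-point measures in the same dimension $d$. The reduction uses the cost only through its values. The choice of norm does matter at high precision: we construct an efficiently computable norm for which barycenters are NP-hard already in the plane, where the Euclidean problem is in P.

## 1 Introduction

A Wasserstein barycenter averages probability measures while taking the geometry of the underlying space into account [1]. Given measures $\mu_1,\dots,\mu_k$ on $\mathbb R^d$, nonnegative weights $\lambda_i$ summing to $1$, and a cost function $h$, it solves

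$$
\min_\nu\ \sum_{i=1}^k\lambda_i\,\mathcal T_h(\mu_i,\nu),
\qquad
\mathcal T_h(\mu,\nu)=\min_{X\sim\mu,\ Y\sim\nu}\mathbb E\,h(Y-X).
\tag{1.1}
$$

The main example is $h=N^p$ for a norm $N$ and $p\ge1$. Then $\mathcal T_h$ is the $p$-th power of the $p$-Wasserstein distance over $(\mathbb R^d,N)$. Throughout, each $\mu_i$ has at most $n$ atoms, input numbers have $\log U$ bits, and $R$ is the largest cost between two input atoms.

For the squared Euclidean cost, (1.1) is solvable in polynomial time in each fixed dimension [4]. In growing dimension, Altschuler and Boix-Adserà [2] showed that it is NP-hard to approximate for every $p$ and every $\ell_q$ norm. Their proof uses three different embeddings of a graph, for $q=1$, for $1<q<\infty$, and for $q=\infty$. They observe that the middle embedding loses all information about the graph at both endpoints. So the known hardness proofs are tied to specific geometries. Since the ground norm is often a modeling choice, it is natural to ask:

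*Is there any norm in which high-dimensional Wasserstein barycenters can be computed in polynomial time?*

### 1.1 Contributions

#### 1.1.1 Hardness in every norm

The answer is no. Let $|\cdot|$ be the Euclidean norm. Call a sequence of norms $N_d$ on $\mathbb R^d$ *well-scaled* if $2^{-\mathrm{poly}(d)}|x|\le N_d(x)\le2^{\mathrm{poly}(d)}|x|$. Call it *efficient* if, in addition, $N_d(x)$ can be computed to $b$ bits in time polynomial in $b$ and the length of $x$. We use the same word for a single norm.

**Theorem 1.1 (Every norm).** *Fix a rational $p\ge1$ and an efficient sequence of norms $N_d$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized $\mathrm{poly}(k,d,\log U,R/\varepsilon)$-time algorithm computes the value of (1.1) for $h=N_d^p$ to additive accuracy $\varepsilon$ with probability $2/3$. This holds even for $n=2$ and uniform weights.*

*Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the same is true for every real $p\ge1$ and every well-scaled sequence of norms, computable or not.*

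Two atoms is the least possible, since for $n=1$ the problem is a convex program in $d$ variables.

#### 1.1.2 Hardness for every convex cost

Theorem 1.1 follows from a reduction that needs neither homogeneity, symmetry, nor smoothness. For an integer $L\ge1$, call $h:\mathbb R^d\to[0,\infty)$ *$L$-conditioned* if it is convex, $h(0)=0$, $h\ge1$ on the unit sphere, and $h$ is $L$-Lipschitz on the ball of radius $3$. Every convex $h\ge0$ that vanishes at $0$ and tends to infinity at infinity is $L$-conditioned for some $L$ after a dilation.

**Theorem 1.2 (Every convex cost).** *Let $h$ be an $L$-conditioned cost on $\mathbb R^d$, given by an evaluation oracle. There is a randomized $\mathrm{poly}(v,d,L)$-time algorithm that decides whether a $v$-vertex graph has a $d$-clique, given an oracle for the value of (1.1) with additive accuracy $1/\mathrm{poly}(v,d,L)$. All queries have $n=2$, uniform weights, and $R\le3L$.*

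Because the clique size equals the dimension, this also says something about each individual normed space. For fixed $N$ and $p$, let $e(N)$ be the infimum of those $c$ for which (1.1) can be approximated to additive accuracy $\varepsilon$ in randomized time $O((\text{input length}+R/\varepsilon)^c)$. Let $\kappa_d$ be the infimum of those $c$ for which a $d$-clique can be detected in randomized time $O(v^c)$.

**Corollary 1.3.** *There is an absolute constant $C$ such that, for every rational $p\ge1$ and every efficient norm $N$ on $\mathbb R^d$,*
$$\kappa_d/C-1\le e(N)\le Cd.$$

Suppose that $\kappa_d\to\infty$, which is a randomized, nonuniform form of $\mathsf{FPT}\ne\mathsf{W[1]}$. Then a class of efficient norms has bounded exponents if and only if it has bounded dimension.

#### 1.1.3 High precision in the plane

The fixed-dimensional algorithms of [4] are stronger than the upper bound in Corollary 1.3, because their running time is polynomial in $\log(1/\varepsilon)$. This feature does not extend to all norms.

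**Theorem 1.4 (A hard planar norm).** *There is an efficient norm $N$ on $\mathbb R^2$ with the following property for every rational $p\ge1$. Unless $\mathsf P=\mathsf{NP}$, no $\mathrm{poly}(k,\log U,\log(1/\varepsilon))$-time algorithm computes the value of (1.1) for $h=N^p$ to additive accuracy $\varepsilon$, even for $n=2$.*

Here the weights are nonuniform and written in binary. Dimension two is the least possible, since on the line the monotone coupling is optimal.

### 1.2 Techniques

**Starting point: hub problems.** As in [2], it suffices to prove hardness of choosing one atom from each measure together with a cheapest common "hub" $y$. The new difficulty is that we know nothing about the shape of $h$. Searching for a familiar subspace is not enough. Dvoretzky's theorem guarantees almost Euclidean subspaces of only logarithmic dimension, and the optimal hub need not stay in the subspace.

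**Averaging produces a known quadratic form.** Let $X$ be uniform on $\{h\le1\}$. For small $y$,

$$
\mathbb E\big[(1-h(X))\,(h(X+y)-h(X))\big]\approx\tfrac12y^\top Hy,
\qquad H=\mathbb E\,\nabla h(X)\nabla h(X)^\top .
\tag{1.2}
$$

So a cloud of one-point measures creates a quadratic potential for the hub, even when $h$ is polyhedral. Formula (1.2) is a version of the classical identity between the two expressions for Fisher information.

**Two-point measures cancel it.** Near $y=0$, a measure with two generic atoms contributes the minimum of two affine functions. This is a concave crease whose normal is a difference of two gradients of $h$. Many parallel creases imitate a concave quadratic.

We cannot choose the available normals. However, $H$ is the covariance of the gradient, so it is a positive combination of the squares of exactly these normals. The creases can therefore flatten the potential in all $d$ dimensions at once. Leaving out selected creases then encodes a graph.

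**The plane.** With exponentially small weights, $m$ two-point measures can create $2^m$ creases along one segment, provided that their bisectors oscillate. We build a norm with such bisectors and hide satisfying assignments in the flattened potential.

### 1.3 Related work

**Hardness.** The closest result is [2, Theorem 1.3], which is the first part of Theorem 1.1 for $\ell_q$ norms, without the restriction $n=2$. That paper also proves deterministic hardness of exact Euclidean computation, which our randomized reduction does not subsume. Hardness results for barycenters with a prescribed support size [8, 15] concern a different problem.

For the squared Euclidean cost, two-atom hardness is essentially classical. The barycenter of the uniform measures on $\{\pm x_i\}$ determines $\max|\sum_i\pm x_i|$, which is NP-hard to compute [6]. Our contribution is the independence from the cost.

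**Algorithms.** For the squared Euclidean cost, there is a second exact algorithm in fixed dimension [18] and a 2-approximation in any dimension [7]. Wang and Xie recently gave a polynomial-time approximation scheme (see the account in [11, §1.2]). Hence the inverse polynomial accuracy in Theorem 1.1 cannot be replaced by a constant for all norms. Barycenters for general costs have been studied analytically [9, 10] and numerically [17].

**Borrowed ideas.** We use the reduction of [3] and the barycentric spanners of [5]. That a convex function is nearly affine around a random point is exploited in [16]. Encoding cliques by Sidon sets and one-dimensional piecewise linear functions appears in [13]. The telescoping identity in §4 is a relative of Yarotsky's approximation of $t^2$ [19].

### 1.4 Outline

Section 2 collects the tools we cite. Section 3 proves Theorems 1.1 and 1.2, and §4 proves Theorem 1.4. Section 5 lists open questions. Corollary 1.3 is proved in Appendix A.

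## 2 Preliminaries

### 2.1 Notation

We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, and $\operatorname{avg}$ for an unweighted average. In §3, $A\lesssim A'$ means $A\le\mathrm{poly}(d,L)\,A'$ for a universal polynomial.

### 2.2 Hub problems and Multimarginal Optimal Transport

A *hub problem* asks for the minimum over $y\in\mathbb R^d$ of

$$
F(y)=\sum_{i=1}^k\lambda_i\min_{s_i\in\{0,1\}}\big\{h(y-x_{i,s_i})+c_{i,s_i}\big\}.
$$

This is the problem Cheapest-Hub of [2] with $n=2$ and additive *offsets* $c_{i,s_i}$. The two options in a term may coincide. Fixing a *pattern* $s\in\{0,1\}^k$ gives a convex function $F_s$. Let $C_s=\min F_s$, and let $\Gamma\ge\max_s|C_s|$ be a known bound.

For $m\in[0,1]^k$, put $\mu_i=(1-m_i)\delta_{x_{i,0}}+m_i\delta_{x_{i,1}}$. Let $V(m)$ be the value of (1.1) plus $\sum_i\lambda_i((1-m_i)c_{i,0}+m_ic_{i,1})$. The multimarginal formulation of the barycenter problem [10] gives

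$$
V(m)=\min\{\mathbb E\,C_S:\ S\text{ is a random pattern with }\mathbb ES=m\}.
$$

Thus $V$ is convex and $2\Gamma$-Lipschitz in $\ell_1$, and $\min V=\min F$.

**Proposition 2.1.**

*(a) Given an oracle for $V$ with accuracy $\varepsilon$, one can compute $\min F$ to accuracy $\varepsilon\cdot\mathrm{poly}(k)$, with probability $2/3$, in $\mathrm{poly}(k,\Gamma/\varepsilon)$ time.*

*(b) Given an oracle for $V$ to any requested number of bits, one can compute $\min F$ to accuracy $2^{-b}$ deterministically in $\mathrm{poly}(k,b,\log\Gamma)$ time.*

*Proof.* Part (a) is [3, Theorem 3.2]. For (b), the oracle gives weak membership in the convex body $\{(m,t)\in[0,1]^k\times\mathbb R:V(m)\le t\le\Gamma+1\}$, which contains a known ball of radius $1/2$. Weak optimization over such a body reduces to weak membership [14, §4.3]. ∎

### 2.3 Algorithms for convex bodies

**Rounding** [14, §§4.3–4.6]. Given an evaluation oracle for a well-scaled norm $N_d$, one can compute in polynomial time a rational matrix $A$ with $|x|\le N_d(Ax)\le\mathrm{poly}(d)|x|$ for all $x$.

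**Sampling** [12]. Let $K$ be a convex body with $B_{1/L}\subseteq K\subseteq B_1$, given by a weak membership oracle. In $\mathrm{poly}(d,L,1/\xi)$ time one can generate a rational point that, under a suitable coupling, lies within distance $\xi$ of a uniform point of $K$ with probability $1-\xi$.

## 3 Hardness for every convex cost

The main step is the following lemma.

**Lemma 3.1 (Inapproximability of hub problems).** *Let $h$ be $L$-conditioned on $\mathbb R^d$, and let $G$ be a $v$-vertex graph. In randomized $\mathrm{poly}(v,d,L)$ time one can compute a hub problem $F$ and numbers $\theta$ and $\Delta\ge1/\mathrm{poly}(v,d,L)$ such that, with probability $0.9$:*

- *if $G$ has a $d$-clique, then $\min F\le\theta$;*
- *otherwise $\min F\ge\theta+\Delta$.*

*The weights are uniform, the atoms lie in $B_{3/2}$, and the offsets are $O(L)$ in absolute value. The oracle for $h$ and the random bits are used only in a preprocessing stage that depends on $G$ only through $v$.*

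We first deduce the theorems.

*Proof of Theorem 1.2.* Since $h\ge0$ and $C_s\le F_s(0)$, we may take $\Gamma=O(L)$. Apply Proposition 2.1(a) to compute $\min F$ to accuracy $\Delta/3$. Its success probability is amplified by taking medians. ∎

*Proof of Theorem 1.1.* Deciding whether a graph has a $d$-clique is NP-hard when $d$ is part of the input. Round $N_d$ as in §2.3. The cost $h(x)=N_d(Ax)^p$ is then $\mathrm{poly}(d)$-conditioned. Applying $A$ to the atoms turns an instance for $h$ into an instance for $N_d^p$ with the same value and the same $R$. So the algorithm in the statement, amplified by taking medians, puts Clique in $\mathsf{BPP}$ by Theorem 1.2.

For the second statement, supply $A$ and the output of a successful preprocessing stage as advice. This advice has polynomial length and depends only on $(d,v)$. Hence Clique is in $\mathsf{BPP/poly}=\mathsf{P/poly}$. ∎

It remains to prove Lemma 3.1. Write
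$$\ell_x(y)=h(x+y)-h(x).$$
This is the contribution to a hub problem of an atom at $-x$ with offset $-h(x)$.

### 3.1 A local model of the cost

**Lemma 3.2.** *There is an integer polynomial $P=P(d,L)$ with the following property. Given a rational $r\in(0,1/P]$, a randomized $\mathrm{poly}(d,L,1/r)$-time algorithm outputs $M$ points $x_i\in B_{3/2}$, weights $a_i\in[0,1]$, a nonempty set $J$ of indices, and vectors $g_i$ for $i\in J$, all rational. Put $H=\operatorname{avg}_{i\in J}g_ig_i^\top$. With probability $0.9$:*

*(i) $\operatorname{avg}_{i\in J}g_i=0$, $\ |g_i|\le P$, and $H\succeq I/P$;*

*(ii) $|\ell_{x_i}(y)-\langle g_i,y\rangle|\le Pr^{3/2}$ for all $i\in J$ and $y\in B_r$;*

*(iii) $\big|\frac1M\sum_ia_i\ell_{x_i}(y)-\frac12y^\top Hy\big|\le Pr^{5/2}$ for all $y\in B_r$.*

*Proof.* Let $K=\{h\le1\}$, so that $B_{1/L}\subseteq K\subseteq B_1$. Let $X$ be uniform on $K$, and put $f=(1-h)_+$. We assume throughout that $r$ is below a sufficiently small inverse polynomial in $d$ and $L$.

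*Step 1: two integral estimates.* For $|y|\le1/L$, let $E_y$ be the set of $x$ such that exactly one of $x$ and $x+y$ lies in $K$. Convexity gives $(1-L|y|)K+y\subseteq K$. Hence
$$\operatorname{vol}(E_y)\le2dL|y|\operatorname{vol}(K).$$
For $x\in E_y$, the number $1$ lies between $h(x)$ and $h(x+y)$. So $|h(x)-1|$, $f(x)$, $f(x+y)$ and $|\ell_x(y)|$ are all at most $L|y|$.

We have $\int_K\ell_x(y)\,dx=\int_{K+y}(h-1)-\int_K(h-1)$, and only $E_{-y}$ contributes to this difference. Therefore

$$
|\mathbb E\,\ell_X(y)|\lesssim|y|^2.\tag{3.1}
$$

Next, translation invariance of Lebesgue measure gives
$$
\int f(x)\big(f(x)-f(x+y)\big)\,dx=\frac12\int\big(f(x)-f(x+y)\big)^2dx.
$$
Outside $E_y$ we have $f(x)-f(x+y)=\mathbf 1_K(x)\ell_x(y)$. The bounds on $E_y$ thus yield

$$
\big|\mathbb E[f(X)\ell_X(y)]-\tfrac12\mathbb E\,\ell_X(y)^2\big|\lesssim|y|^3.\tag{3.2}
$$

*Step 2: linearization.* Put $\rho=dr$, and define a vector $g(x)$ and a number $D(x)$ by
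$$
g(x)_a=\frac{\ell_x(\rho e_a)-\ell_x(-\rho e_a)}{2\rho},
\qquad
D(x)=\sum_{a=1}^d\big(\ell_x(\rho e_a)+\ell_x(-\rho e_a)\big).
$$
Then $|g(x)|\lesssim1$ on $K$. By (3.1), $\mathbb ED(X)\lesssim r^2$ and $|\mathbb Eg(X)|\lesssim r$.

Let $\gamma$ be a subgradient of $h$ at $x$. The function $y\mapsto\ell_x(y)-\langle\gamma,y\rangle$ is convex and nonnegative, and its values at the $2d$ points $\pm\rho e_a$ sum to $D(x)$. So it is at most $D(x)$ on their convex hull, which contains $B_r$. For the same reason, $\|g(x)-\gamma\|_1\le D(x)/(2\rho)$. Consequently,

$$
|\ell_x(y)-\langle g(x),y\rangle|\le2D(x)\qquad(y\in B_r).\tag{3.3}
$$

Put $H_0=\mathbb E\,g(X)g(X)^\top$. Since $|\ell_X(y)+\langle g(X),y\rangle|\lesssim r$, estimates (3.2) and (3.3) give

$$
\big|\mathbb E[f(X)\ell_X(y)]-\tfrac12y^\top H_0y\big|\lesssim r^3\qquad(y\in B_r).\tag{3.4}
$$

*Step 3: nondegeneracy.* Let $e$ be a unit vector. On any line parallel to $e$, the function $f$ is supported on a segment of length at most $2$. So along that line, $\int f\le2\max f\le\int|\partial_ef|$. Integrating over all such lines gives $\mathbb E|\partial_eh(X)|\ge\mathbb Ef(X)$.

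For $t\in[0,1]$ we have $h\le t$ on $tK$. Hence $\mathbb Ef(X)\ge\int_0^1t^d\,dt=1/(d+1)$. By Step 2, $\mathbb E|g(X)-\nabla h(X)|\lesssim r$. It follows that
$$e^\top H_0e\ge\big(\mathbb E|\langle g(X),e\rangle|\big)^2\ge1/(3d)^2.$$

*Step 4: sampling.* Draw $M=\mathrm{poly}(d,L,1/r)$ independent uniform points $x_i\in K$, and put $a_i=f(x_i)$. The ball $B_r$ has an $r^3$-net of size at most $(3/r^2)^d$, and each $\ell_x$ is $L$-Lipschitz on $B_r$. By Hoeffding's inequality and a union bound, with probability $0.95$ the sample means of $D$, $g$, $gg^\top$, and of $f(x)\ell_x(y)$ for every $y\in B_r$, all differ from their expectations by $\lesssim r^3$.

Let $J$ contain every $i$ with $D(x_i)\le r^{3/2}$ and no $i$ with $D(x_i)>2r^{3/2}$. By Markov's inequality, the fraction of indices outside $J$ is $\lesssim\sqrt r$. Hence $\bar g=\operatorname{avg}_{i\in J}g(x_i)$ satisfies $|\bar g|\lesssim\sqrt r$. The centered vectors $g_i=g(x_i)-\bar g$ then satisfy $\|H-H_0\|\lesssim\sqrt r$. For a large enough polynomial $P$, claim (i) follows from Step 3, claim (ii) from (3.3), and claim (iii) from (3.4).

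Finally, $f(x)$, $g(x)$, $D(x)$ and $\ell_x(y)$ are all $\mathrm{poly}(d,L,1/r)$-Lipschitz in $x$. So we may use the sampler of §2.3 and approximate values of $h$, both with small enough inverse polynomial error. The centering is done exactly on the computed rational vectors. ∎

From now on we assume (i)–(iii). A *model problem of size $\Omega\ge1$* is a function

$$
Q(z)=\tfrac12z^\top Hz+\sum_l\omega_l\min\big\{\langle g_{i_l},z\rangle+c_l,\ \langle g_{j_l},z\rangle+c_l'\big\},
$$

where $i_l,j_l\in J$, $\ \omega_l\ge0$, $\ \sum_l\omega_l\le\Omega$, and $|c_l|,|c_l'|\le\Omega$. The next lemma shows that the local model also controls the global minimum.

**Lemma 3.3.** *Let $Q$ be a model problem of size $\Omega$, let $0<\eta<1/4$, and put $Z=2P^2\Omega$. Suppose that $r\le(\eta/(4PZ^2))^2$. In time polynomial in the length of $Q$ and in $d,L,1/r$, one can compute a hub problem $F$ and a number $0<\Theta\le2Z^2/r^2$ with*
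$$|\Theta\min F-\min Q|\le\eta.$$
*The weights of $F$ are uniform, its atoms are among the $-x_i$, and its offsets are $O(L)$.*

*Proof.* Put $\sigma=r/Z$ and
$$
\tilde F(y)=\frac1M\sum_ia_i\ell_{x_i}(y)+\sigma\sum_l\omega_l\min\big\{\ell_{x_{i_l}}(y)+\sigma c_l,\ \ell_{x_{j_l}}(y)+\sigma c_l'\big\}.
$$
By (ii) and (iii), every pattern $s$ and every $|z|\le Z$ satisfy
$$
|\sigma^{-2}\tilde F_s(\sigma z)-Q_s(z)|\le P\sqrt r\,(Z^2+\Omega Z)\le\eta/2.
$$
Round the weights of $\tilde F$ down to multiples of a small inverse polynomial $\gamma$. Also replace the offsets $-h(x_i)$ by close rational approximations. For small enough rounding errors, the last bound remains true with $\eta$ in place of $\eta/2$.

The function $Q_s$ is a quadratic with Hessian $H$, and its linear coefficient has length at most $P\Omega$. So its minimizer $z_s$ satisfies $|z_s|\le P^2\Omega=Z/2$. On the sphere $|z|=Z$ we therefore have
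$$Q_s(z)\ge Q_s(z_s)+Z^2/(8P)>Q_s(z_s)+2\eta.$$
Thus $\tilde F_s(\sigma z)>\tilde F_s(\sigma z_s)$ on this sphere. Since $\tilde F_s$ is convex, its global minimum is attained in $B_r$. Hence $|\sigma^{-2}\min\tilde F_s-\min Q_s|\le\eta$ for every $s$, and the same holds after minimizing over $s$.

Now split each term into copies of weight $\gamma$, giving $k$ terms in all. Their total weight is $k\gamma\le1+\sigma\Omega\le2$. Take $F=\tilde F/(k\gamma)$ and $\Theta=k\gamma/\sigma^2$. ∎

### 3.2 Flattening the quadratic form

Put $w_{ij}=g_i-g_j$ for $i,j\in J$. We now write $H$ as a nonnegative combination of the matrices $w_{ij}w_{ij}^\top$, with substantial weight on all the edges of a simplex.

**Lemma 3.4.** *Let $P'=4d^2P^6$. In polynomial time one can find $d+1$ distinct indices in $J$, which we relabel $0,\dots,d$, and weights $\alpha_{ij}\ge0$ with sum at most $1$, such that:*

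*(a) $H=\sum_{i,j\in J}\alpha_{ij}w_{ij}w_{ij}^\top$;*

*(b) $\alpha_{ab}\ge1/P'$ for $0\le b<a\le d$;*

*(c) $|z|\le P'\max_{1\le a\le d}|\langle w_{a0},z\rangle|$ for all $z$.*

*Proof.* Label any index of $J$ as $0$. Since the $g_i$ have mean zero,
$$\operatorname{avg}_i\langle w_{i0},z\rangle^2\ge z^\top Hz\ge|z|^2/P.$$
In particular the $w_{i0}$ span $\mathbb R^d$. Start from any basis among them, and exchange one vector at a time while this more than doubles the absolute determinant [5]. The process stops after polynomially many steps, at a basis $w_{10},\dots,w_{d0}$. By Cramer's rule, every $w_{i0}$ has coefficients in $[-2,2]$ in this basis. This gives (c), even with the constant $2d\sqrt P$.

Define
$$
B=\frac1{P'}\sum_{0\le b<a\le d}w_{ab}w_{ab}^\top,
\qquad
\beta_{ij}=g_i^\top H^{-1}BH^{-1}g_j .
$$
Then $\|B\|\le P^{-4}$, so $|\beta_{ij}|\le1$. Because $\operatorname{avg}_ig_i=0$, averaging over ordered pairs in $J$ gives
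$$
\operatorname{avg}\beta_{ij}=0,\qquad
\operatorname{avg}w_{ij}w_{ij}^\top=2H,\qquad
\operatorname{avg}\beta_{ij}w_{ij}w_{ij}^\top=-2B.
$$
In the last identity, the terms $g_ig_i^\top$ and $g_jg_j^\top$ average to zero, and each of the two cross terms averages to $-B$. Therefore
$$H=B+\operatorname{avg}\tfrac12(1+\beta_{ij})w_{ij}w_{ij}^\top .$$
This proves (a) and (b), with total weight at most $d^2/P'+1/2\le1$. ∎

**Lemma 3.5.** *Let $T\ge1$, and let $S_{ij}\subset[-T,T]$ be nonempty finite sets of rationals. Then*
$$
\Phi(z)=\frac12\sum_{i,j\in J}\alpha_{ij}\operatorname{dist}\big(\langle w_{ij},z\rangle,S_{ij}\big)^2
$$
*is the sum of a constant and a model problem of size $6TP^3$. Both are computable in polynomial time.*

*Proof.* For $S=\{t_1<\dots<t_q\}$ and $\zeta\in\mathbb R$,
$$
\tfrac12\operatorname{dist}(\zeta,S)^2=\tfrac12\zeta^2-t_1\zeta+\tfrac12t_1^2+\sum_{l<q}(t_{l+1}-t_l)\min\Big\{0,\ \frac{t_l+t_{l+1}}2-\zeta\Big\}.
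$$
Substitute $\zeta=\langle w_{ij},z\rangle$ and sum with the weights $\alpha_{ij}$. By Lemma 3.4(a), the quadratic terms add up to $\frac12z^\top Hz$. Each minimum can be rewritten using
$$
\min\{0,\ c-\langle w_{ij},z\rangle\}=\min\{\langle g_i,z\rangle,\ \langle g_j,z\rangle+c\}-\langle g_i,z\rangle.
$$
This produces model terms of total weight at most $2T$. What remains is a constant and a linear function $\langle b,z\rangle$ with $|b|\le4TP$. By (i),
$$
\langle b,z\rangle=\operatorname{avg}_{i\in J}\big(4TP^3+\langle b,H^{-1}g_i\rangle\big)\langle g_i,z\rangle .
$$
These coefficients are nonnegative and have mean $4TP^3$. So the linear function is also a sum of model terms, each with two equal options. ∎

### 3.3 Proof of Lemma 3.1

Let $G$ have vertex set $[v]$. We may assume that it has an edge. Label the vertex $u$ by $\phi(u)=u+2vu^2\le3v^3$.

For $u\ne u'$, the difference $\phi(u)-\phi(u')$ is nonzero and determines $(u,u')$. Indeed, its residue modulo $2v$ determines $u-u'$, and then $u^2-u'^2$ determines $u+u'$.

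Set
$$T=6PP'v^3,\qquad\Omega=6TP^3,\qquad\eta=1/(200P').$$
These parameters do not depend on $r$. We can therefore take $r$ as in Lemma 3.3, with $1/r\le\mathrm{poly}(v,d,L)$, and only then run Lemma 3.2. That run, together with approximating the values $h(x_i)$, is the preprocessing stage.

Apply Lemma 3.4, and define $\Phi$ using the sets

- $S_{a0}=\{\phi(u):u\in[v]\}$ for $1\le a\le d$;
- $S_{ab}=\{\phi(u)-\phi(u'):u,u'\text{ adjacent}\}$ for $1\le b<a\le d$;
- $S_{ij}=\frac1{6P'}\mathbb Z\cap[-T,T]$ for all other pairs.

*Suppose that $u_1,\dots,u_d$ is a clique.* Choose $z$ with $\langle w_{a0},z\rangle=\phi(u_a)$ for $1\le a\le d$. Since $w_{ab}=w_{a0}-w_{b0}$, all terms of the first two kinds vanish. By Lemma 3.4(c), $|z|\le3P'v^3$, so $|\langle w_{ij},z\rangle|\le T$ for all $i,j$. Each remaining distance is therefore at most $1/(12P')$. Hence $\min\Phi\le1/(36P')$.

*Conversely, suppose that $\Phi(z)<1/(18P')$.* By Lemma 3.4(b), every distance of the first two kinds is less than $1/3$. Choose $u_a$ with $|\langle w_{a0},z\rangle-\phi(u_a)|<1/3$. For $1\le b<a\le d$, the integer $\phi(u_a)-\phi(u_b)$ is then at distance less than $1$ from $S_{ab}$, so it belongs to $S_{ab}$. Thus $u_a$ and $u_b$ are adjacent, and $G$ has a $d$-clique.

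So $\min\Phi$ has a gap of $1/(36P')$ between the two cases. Lemmas 3.5 and 3.3 turn $\Phi$ into a hub problem with gap $\Delta=(1/(36P')-2\eta)/\Theta\ge1/\mathrm{poly}(v,d,L)$ and an explicit threshold. ∎

## 4 Hardness in the plane at high precision

We now prove Theorem 1.4. Identify the integers in $[0,2^m)$ with $m$-bit strings. For $m=2l$, let $W_m$ consist of the strings whose first $l$ bits encode a Boolean formula and whose last $l$ bits give a satisfying assignment for it. Encodings begin with a $1$, and unused assignment bits are ignored. For odd $m$, put $W_m=\emptyset$.

Membership in $W_m$ is decidable in polynomial time. However, it is NP-hard to decide, given $m$ in unary and integers $0\le i_0<i_1<2^m$, whether $W_m$ meets $[i_0,i_1]$.

### 4.1 A one-dimensional gadget

Let $I_j$ be the piecewise linear interpolant of $t^2$ at the multiples of $2^{-j}$. We define functions $\psi_{mj}^\pm$ on $[0,1]$ for $0\le j\le m$.

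- For $j<m$, let $\psi_{mj}^+$ interpolate $t^2$ at the even multiples of $2^{-j}$, and let $\psi_{mj}^-$ interpolate it at the odd multiples.
- Let $\psi_{mm}^+=\psi_{mm}^-$ interpolate the values $4^{-m}(i^2-\mathbf 1[i\in W_m])$ at the points $i2^{-m}$.

Each of these functions is convex, with values and slopes in $[0,2]$. For $\psi_{mm}^\pm$, note that its slope on the $i$-th interval lies between $2i\cdot2^{-m}$ and $(2i+2)2^{-m}$.

Put $c_j=\frac13(\frac23)^j$ for $j<m$, and $c_m=(\frac23)^m$. These numbers sum to $1$.

**Lemma 4.1.** *For $t\in[0,1]$,*
$$
\sum_{j=0}^mc_j\min_\pm\psi_{mj}^\pm(t)=t+(2/3)^m(\psi_{mm}^+-I_m)(t).
$$
*The minimum of $\psi_{mm}^+-I_m$ on $[i_02^{-m},i_12^{-m}]$ is $-4^{-m}$ if $W_m$ meets $[i_0,i_1]$, and $0$ otherwise.*

*Proof.* For $j<m$ we claim that $\min_\pm\psi_{mj}^\pm=3I_j-2I_{j+1}$. For $j=0$, both sides equal $\min\{2t,1\}$. Every other dyadic interval reduces to this case by an affine change of variable, which changes $t^2$ only by a positive factor and an affine function.

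The sum over $j<m$ therefore telescopes to $I_0-(2/3)^mI_m$, and $I_0(t)=t$. The last statement holds because $\psi_{mm}^+-I_m$ interpolates the values $-4^{-m}\mathbf 1[i\in W_m]$. ∎

### 4.2 The norm

Extend each $\psi=\psi_{mj}^\pm$ affinely to $\mathbb R$ using its end slopes, and put
$$\chi(t)=\max\{\psi(t)+2,\ 4|t-\tfrac12|\}.$$
This function is convex. It equals $\psi+2$ on $[0,1]$, and it equals $4|t-\frac12|$ when $|t-\frac12|\ge2$. Comparing second derivatives and the behavior at $\pm\infty$ gives $\chi(t)=\frac12\int|t-\tau|\,\chi''(d\tau)$. So
$$
S_{mj}^\pm(a,b)=\frac12\int|a-\tau b|\,\chi''(d\tau)
$$
is a seminorm. It equals $|b|\chi(a/b)$ for $b\ne0$, and $4|a|$ for $b=0$.

Put $\delta_m=16^{-m}$ and $\tau_{mj}=m^2+j$. The $\tau_{mj}$ are distinct positive integers. Define

$$
N(a,b)=|a|+|b|+\sum_{m\ge1}2^{-m}\sum_{j=0}^m\Big[S_{mj}^+(a-\tau_{mj}b,\ \delta_mb)+S_{mj}^-(a+\tau_{mj}b,\ -\delta_mb)\Big].
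$$

Each bracket is $O(m^2)(|a|+|b|)$ and can be evaluated in polynomial time. Hence $N$ is an efficient norm.

**Lemma 4.2.**

*(a) For $t\in[0,1]$ and both signs,*
$$N(\tau_{mj}+\delta_mt,\ \pm1)=A_{mj}+\delta_m\big(B_{mj}t+2^{-m}\psi_{mj}^\pm(t)\big).$$
*Here $1\le A_{mj}=O(m^2)$ and $B_{mj}=O(1)$. They do not depend on the sign, and they are computable to any precision in polynomial time.*

*(b) For $|a|\le1/2$, we have $N(a,\pm1)=N(0,1)+|a|$.*

*Proof.* At $(a,\pm1)$ with $a\ge-1/2$, the bracket with index $(m,j)$ equals
$$
\delta_m\chi_{mj}^\pm\big((a-\tau_{mj})/\delta_m\big)+4(a+\tau_{mj})+2\delta_m .
$$
If $|a-\tau_{mj}|\ge1/2$, the first summand equals $4|a-\tau_{mj}-\delta_m/2|$, which does not depend on the sign.

In (a), this applies to every bracket except the one with index $(m,j)$. So those brackets are affine in $t$ and agree for the two signs, while the remaining bracket supplies $\psi_{mj}^\pm$. In (b), it applies to all brackets, and each of them is constant in $a$. ∎

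### 4.3 Proof of Theorem 1.4

Fix $p$, and consider an instance $(m,i_0,i_1)$. Write $\delta=\delta_m$. Implied constants may depend on $p$ but not on $m$. Define
$$
G(y)=\sum_{j=0}^m\frac{c_j}{pA_{mj}^{p-1}}\min_\pm N\big(y+(\tau_{mj},\pm1)\big)^p .
$$
Lemmas 4.1 and 4.2(a), with Taylor's formula, give for $t\in[0,1]$

$$
G(\delta t,0)=A+\delta Bt+\delta\,3^{-m}(\psi_{mm}^+-I_m)(t)+O(\delta^2).\tag{4.1}
$$

Here $A=\sum_jc_jA_{mj}/p$ and $B=2^{-m}+\sum_jc_jB_{mj}=O(1)$.

It remains to cancel the linear term and to confine the hub to the segment $\Sigma$ with endpoints $y_0=(\delta i_02^{-m},0)$ and $y_1=(\delta i_12^{-m},0)$. We do this with the penalty
$$
\Pi(z)=\sum_{e\in\{e_1,e_2\}}\frac{N(z+e)^p+N(z-e)^p-2N(e)^p}{2pN(e)^{p-1}}.
$$
Both $t\mapsto t^p$ and $N-\|\cdot\|_1$ are convex. Hence
$$
\Pi(z)\ge\frac12\sum_{e}\big(\|e+z\|_1+\|e-z\|_1-2\big)\ge\|z\|_1 .
$$
By homogeneity and Lemma 4.2(b), $\Pi(a,0)=|a|+O(a^2)$ for $|a|\le1/2$.

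Convexity of $t^p$ also gives a constant $\Lambda_0$ such that $G(y)\ge G(\bar y)-\Lambda_0\|y-\bar y\|_1$ for all $\bar y\in\Sigma$ and all $y\in\mathbb R^2$. Take an integer constant $\Lambda\ge\Lambda_0+|B|$, and put
$$
F(y)=G(y)+\Lambda\,\Pi(y-y_0)+(\Lambda+B)\,\Pi(y-y_1).
$$
Let $\hat F$ be the same expression with $\|\cdot\|_1$ in place of $\Pi$. Then $F\ge\hat F$ everywhere, and $F=\hat F+O(\delta^2)$ on $\Sigma$.

If $\bar y$ is the point of $\Sigma$ nearest to $y$, then $\|y-y_i\|_1=\|y-\bar y\|_1+\|\bar y-y_i\|_1$ for $i=0,1$. So $\hat F(y)\ge\hat F(\bar y)$. On $\Sigma$, the two penalties in $\hat F$ add up to a constant minus $\delta Bt$. Combining this with (4.1) and Lemma 4.1,
$$
\min F=A'-\delta\,12^{-m}\,\mathbf 1\big[W_m\cap[i_0,i_1]\ne\emptyset\big]+O(\delta\,16^{-m}),
$$
where $A'$ is computable to any precision in polynomial time. For large $m$, knowing $\min F$ to $O(m)$ bits therefore decides the instance.

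Up to an additive constant and normalization of the weights, $F$ is a hub problem with $m+9$ terms, zero offsets, and $\Gamma\le\mathrm{poly}(m)$. All its terms are nonnegative. So rounding the weights to rationals with relative error $\xi$ changes its minimum by relative error at most $\xi$, and $\xi=2^{-O(m)}$ suffices. By Proposition 2.1(b), the algorithm in the statement of the theorem would solve an NP-hard problem in polynomial time. ∎

## 5 Discussion and outlook

Replacing the ground norm cannot remove the curse of dimensionality for worst-case barycenters at inverse polynomial accuracy. Efficient algorithms must instead restrict the measures, regularize the objective, or accept lower accuracy.

We leave three questions open. First, our main reduction is randomized, and we do not know whether Theorem 1.1 holds under $\mathsf P\ne\mathsf{NP}$ alone. Second, the norm in Theorem 1.4 is artificial and nonsmooth. Does every smooth, strongly convex cost admit a high-precision polynomial-time algorithm in fixed dimension? Third, the integral identity behind (1.2) does not require convexity, but our linearization does. It would be interesting to know whether Theorem 1.2 extends to all translation-invariant metrics that induce the usual topology.

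## Appendix A. Proof of Corollary 1.3

*Lower bound.* For fixed $N$ and $p$, a rescaling makes $N^p$ an $L$-conditioned cost with $d$ and $L$ constant. The running time, query lengths and inverse accuracies in Theorem 1.2 are then $O(v^{C})$ for an absolute constant $C$.

In fixed dimension, the sampling in Lemma 3.2 can be done by rejection. All values of $N$ are then needed only to inverse polynomial accuracy, so each costs $\mathrm{polylog}(v)$ time. Hence $\kappa_d\le C(1+e(N))$, after enlarging $C$.

*Upper bound.* This is the standard fixed-support method. Translate and rescale the instance so that one atom is the origin and the atoms have $\ell_\infty$ diameter $1$. Then $R$ is bounded above and below by constants.

A point whose $N$-distance from the origin exceeds twice the $N$-diameter is farther from every atom than the origin is. So $\nu$ may be restricted to a ball of constant radius. Rounding $\nu$ and the atoms to a grid whose mesh is a small multiple of $\varepsilon$ changes the objective by at most $\varepsilon/2$.

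What remains is a linear program with $O(nk(1+1/\varepsilon)^d)$ variables, whose costs are needed only to $O(\log(1/\varepsilon))$ bits. Thus $e(N)\le Cd$. ∎
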